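\documentclass[preprint]{elsarticle}

\usepackage{hyperref}
\usepackage{amsmath,amssymb,amsthm}

\journal{}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\play}{\mathrm{play}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}

\begin{document}

\begin{frontmatter}

\title{Outcomes of mutual reinforcement learning equilibria at a fixed discounting factor in repeated prisoners' dilemma game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask what is lost, at a given discounting factor, when the players of the repeated prisoners' dilemma game are restricted to mutual reinforcement learning equilibria, that is, to strict equilibria of time-independent finite-memory strategies.
We prove that, for every $m$ and all but at most $4^m$ discounting factors, a single symmetric equilibrium reproduces the first $m$ rounds of every pure subgame perfect play as its initial condition varies.
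The proof converts trigger strategies into finite-memory strategies without changing the discounting factor, and the conversion works in every finite game with a strict Nash equilibrium.
We also obtain the exact threshold for equilibria other than All-$D$.
Below the threshold of Grim, we determine to within one round, for generic parameters, the memory which a symmetric equilibrium needs.
Finally, we show that the main result fails in the harmony game.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}
Repetition allows the players of the prisoners' dilemma game to sustain many patterns of cooperation \cite{FudMas1986,MaiSam2006}.
In this game, every pure subgame perfect play can be enforced by a trigger strategy, which answers any deviation with permanent defection \cite{Fri1971,Abr1988}.
A trigger strategy, however, must remember a deviation forever, and it is not obvious how much of this theory survives when the players forget.

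Several results on this problem are known.
Kalai and Stanford approximated every subgame perfect equilibrium by an $\epsilon$-equilibrium of finite automata \cite{KalSta1988}.
For exact equilibria with finite memory, folk theorems were proved by Mailath and Olszewski \cite{MaiOls2011}, whose equilibria are essentially strict but in general use calendar time, and by Barlo, Carmona and Sabourian \cite{BCS2016}, who do not need calendar time.
Both theorems require the discounting factor to be close to one.
Two results for an arbitrary discounting factor are the closest to ours.
Barlo and Carmona treated the prisoners' dilemma game with finite-memory strategies which also depend on calendar time \cite{BarCar2004}.
Barlo, Carmona and Sabourian approximated strictly enforceable payoffs by memory-one equilibria, assuming common punishments when there are two players \cite{BCS2009}.
They need rich, and hence infinite, action sets, so that the history can be encoded in small changes of actions.

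Learning agents who store a finite table have neither a calendar nor such actions.
Usui and Ueda studied two agents who take turns in learning the optimal table against each other, and listed the symmetric fixed points among deterministic memory-one strategies \cite{UsuUed2021}.
They left open the relation of these \emph{mutual reinforcement learning equilibria} to subgame perfect equilibria.
Ueda then found that the Bellman optimality equation constrains the structure of such equilibria: the oldest round in memory cannot affect the action of one player without affecting that of the other \cite{Ued2023}.
He also gave three memory-two equilibria, all of which need more patience than the memory-one Grim strategy.

These findings suggest the following question: ``At a given discounting factor, which outcomes are ruled out by this structural constraint?''
The constraint is a real obstacle.
For example, it excludes the obvious finite-memory version of the trigger strategy for taking turns, for every length of memory and every discounting factor.

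We show that, nevertheless, essentially no outcome of the prisoners' dilemma game is ruled out.
Outside a countable set of discounting factors, every pure subgame perfect play is a limit of plays of symmetric mutual reinforcement learning equilibria, and every strict subgame perfect equilibrium is a limit of such equilibria, both on and off the path of play.
The approximating equilibria are exact and strict, and they use no calendar time, no additional actions and no additional patience.
The price is paid in memory.
Below the threshold of Grim, the memory needed by a symmetric equilibrium can be arbitrarily long, and our bound on it grows with patience.

Section \ref{sec:model} describes the model.
In Section \ref{sec:conversion}, we convert trigger strategies into finite-memory strategies in a general stage game.
In Section \ref{sec:fixed}, we apply the conversion to the prisoners' dilemma game.
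In Section \ref{sec:example}, we give explicit equilibria and estimate the necessary length of memory.
In Section \ref{sec:harmony}, we show that finite memory does rule out outcomes in the harmony game.
We conclude in Section \ref{sec:conclusion}.

\section{Model}
\label{sec:model}
We consider a stage game with finitely many players, at least two, each of whom has finitely many actions, at least two.
The set of action profiles is $\Omega$, and we call its elements \emph{letters}.
The payoff of player $a$ at $x\in\Omega$ is $r_a(x)$.
A \emph{deviation of player $a$ from $x$} is a letter which differs from $x$ exactly in the action of $a$.
The discounting factor $\gamma\in(0,1)$ is fixed, and all strategies are deterministic.

Our main example is the prisoners' dilemma game, where $\Omega=\{C,D\}^2$ and
\begin{equation}
 \left(r_1(C,C),r_1(C,D),r_1(D,C),r_1(D,D)\right)=(R,S,T,P),\quad r_2=r_1\circ\pi,
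 \label{eq:payoff}
\end{equation}
with $T>R>P>S$ and $2R>T+S$.
Here $\pi$ exchanges the two players, and it acts on sequences letter by letter.

A \emph{history} is a finite word $w$ of letters, written from oldest to newest.
A \emph{path} is an infinite word $\omega=\omega_0\omega_1\cdots$, and its shift is $\theta\omega:=\omega_1\omega_2\cdots$.
It is \emph{periodic} if $\theta^p\omega=\omega$ for some $p\geq1$, and \emph{eventually periodic} if some $\theta^t\omega$ is periodic.
We put
\begin{equation}
 V_a(\omega):=\sum_{t=0}^\infty\gamma^tr_a(\omega_t),\qquad \bar V:=\frac{\max_{a,x}|r_a(x)|}{1-\gamma}.
\end{equation}
If two paths agree in the first $j$ rounds, their values differ by at most $2\gamma^j\bar V$.

A \emph{strategy profile} $s$ assigns a letter $s(w)$ to each history $w$.
Its continuation after $w$ is defined by $(s|w)(w'):=s(ww')$.
We write $\play(s)$ for the path generated by $s$, and $V_a(s):=V_a(\play(s))$.
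The \emph{loss} of a deviation $y$ of player $a$ from $s(w)$ is
\begin{equation}
 V_a(s|w)-r_a(y)-\gamma V_a(s|wy).
\end{equation}
By the one-shot deviation principle \cite{MaiSam2006}, $s$ is a subgame perfect equilibrium (SPE) iff all losses are non-negative.
An SPE is \emph{strict} if all losses are positive, and \emph{uniformly strict} if their infimum is positive.

A profile of time-independent memory-$n$ strategies is a table $F:\Omega^n\to\Omega$.
When a longer word appears as an argument of $F$, or of a function derived from $F$, only its last $n$ letters are used.
An initial condition $h\in\Omega^n$ gives the strategy profile $F^h(w):=F(hw)$, and we abbreviate $V_a(F^h)$ to $V_a(h)$.
The optimal action-value function of player $a$ against the strategies $F_{-a}$ of the others is the unique solution of the Bellman optimality equation \cite{SutBar2018}
\begin{equation}
 Q^*_a(\sigma,h)=r_a(y)+\gamma\max_{\hat\sigma}Q^*_a(\hat\sigma,hy),\qquad y=\left(\sigma,F_{-a}(h)\right).
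 \label{eq:BOE}
\end{equation}
As in Refs. \cite{UsuUed2021,Ued2023}, the support of the learned strategy is the whole set of maximizers.
Deterministic fixed points of learning are therefore described as follows.

\begin{definition}
A table $F$ is a \emph{mutual reinforcement learning equilibrium} iff $F_a(h)$ is the unique maximizer of $Q_a^*(\cdot,h)$ for all $a$ and $h$.
In a symmetric two-player game, it is \emph{symmetric} iff $F(\pi h)=\pi F(h)$ for all $h$.
\end{definition}

\begin{proposition}
\label{prop:strict}
A table $F$ is a mutual reinforcement learning equilibrium iff $F^h$ is a strict SPE for every $h$.
In this case every $F^h$ is uniformly strict.
\end{proposition}

This fact is standard, and its proof is recalled in \ref{app:strict}.

The right-hand side of Eq. (\ref{eq:BOE}) depends on the oldest letter of $h$ only through $F_{-a}(h)$.
Hence, in an equilibrium, a change of the oldest letter never changes the action of exactly one player.
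This is the structural constraint of Ref. \cite{Ued2023}, where it is stated for $n=2$.
Consider, for example, the table which continues to alternate between $(C,D)$ and $(D,C)$ if the last $n$ letters have done so, and prescribes $(D,D)$ otherwise.
Replacing the oldest letter of an alternating history by $(D,D)$ changes the action of exactly one player, and so this table is never an equilibrium.

\section{Conversion of trigger strategies}
\label{sec:conversion}
In this section, we only assume that the stage game has a strict Nash equilibrium $o\in\Omega$.
We normalize the payoffs so that $r_a(o)=0$ for all $a$.
The \emph{trigger profile} $G[\omega]$ prescribes $\omega_t$ after the history $\omega_0\cdots\omega_{t-1}$, and $o$ after every other history.
The profile $I:=G[o^\infty]$ always prescribes $o$, and is a strict SPE.

\begin{definition}
A strategy profile $s$ is \emph{eventually trigger} iff there is $j$ such that, for every history $w$ of length $j$, the continuation $s|w$ is the trigger profile of a periodic path.
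\end{definition}

In particular, $G[\omega]$ is eventually trigger if $\omega$ is eventually periodic.
The following theorem is the basis of this paper.

\begin{theorem}
\label{th:conversion}
Let $\mathcal S$ be a finite set of eventually trigger strict SPEs, and let $m\geq1$.
Then there is a mutual reinforcement learning equilibrium $F$ of some finite memory, for the same $\gamma$, with the following property.
For each $s\in\mathcal S$, there is an initial condition $h$ such that $\play(F^h)=\play(s)$, and $F^h(w)=s(w)$ for all histories $w$ of length at most $m$.
If the game is a symmetric two-player game and $\pi o=o$, then $F$ can be chosen symmetric.
\end{theorem}

We first explain the idea.
Players who follow a path $\omega$ and players who are in the punishment $I$ must come to behave in the same way after observing a long piece of $\omega$.
If two players depart from $o$ simultaneously in some round of $\omega$, this round can serve as a signal to leave $I$, because nobody can produce it alone.
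Signals which no single player can forge are a known device in the theory of bounded memory \cite{BCS2009,MaiOls2011,BCS2016}.
The difficult case is that the players depart from $o$ only one at a time.
We then start a long countdown, during which a player who fails to make his move is not punished forever, but has to move first when the countdown ends.
In the last round, the continuation depends only on the move actually made, so that the past can be forgotten.

\begin{proof}
\emph{Step 1: Preparation.}
We add to $\mathcal S$ the profile $I$, all continuations of its elements and, in the symmetric case, their images under $\pi$.
It is still a finite set of eventually trigger strict SPEs.
Let $\mathcal P$ be the set of periodic paths $\omega\neq o^\infty$ with $G[\omega]\in\mathcal S$.
This set is closed under $\theta$.
We choose a common period $p\geq m$ of these paths, so large that $s|w$ is $I$ or $G[\omega]$ with $\omega\in\mathcal P$ whenever $s\in\mathcal S$ and $|w|\geq p$.
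Then the following holds.
\begin{itemize}
\item[($*$)] Let $s\in\mathcal S$, let $|w|=p$, and let $|w'|$ be a positive multiple of $p$. If $s|ww'\neq I$, then there is $\omega\in\mathcal P$ such that $w'$ is a prefix of $\omega$ and $s|ww'=G[\omega]$.
\end{itemize}
We also note that no path in $\mathcal P$ contains the block $o^p$.

A letter is \emph{wide} if it differs from $o$ in the actions of at least two players.
It has the \emph{mover} $a$ if it is a deviation of player $a$ from $o$.
A path in $\mathcal P$ is \emph{wide} if it contains a wide letter, and \emph{narrow} otherwise.
We call $\omega\in\mathcal P$ an \emph{entry} in either of the following cases:
\begin{itemize}
\item $\omega_0$ is wide;
\item $\omega$ is narrow, $\omega_0$ has a mover $a$, and $V_a(\omega)\leq V_a(\theta^t\omega)$ for every $t$ such that $\omega_t$ has the mover $a$.
\end{itemize}
Every path in $\mathcal P$ has a shift which is an entry.

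For a narrow entry $\omega$, let $M(\omega)$ be the set of movers of its letters, and let $a(\omega)$ be the mover of $\omega_0$.
For each $a\in M(\omega)$, we fix a shift $\omega^a$ of $\omega$ which is an entry and whose first letter has the mover $a$.
We take $\omega^{a(\omega)}=\omega$.
In the symmetric case, these choices can be made compatible with $\pi$, because $\pi\omega\neq\omega$.
Since $o$ is a deviation of player $a$ from $\omega^a_0$ and $G[\omega^a]$ is strict, we have $V_a(\omega^a)>0$.

Let $\eta>0$ be the minimum of all losses in the profiles of $\mathcal S$ and of all numbers $(1-\gamma)V_a(\omega^a)$.
We choose a positive multiple $K$ of $p$, and then $d$ and $L$, such that
\begin{equation}
 4\gamma^K\bar V<\eta,\qquad d:=K+2p,\qquad L:=d+2p.
 \label{eq:K}
\end{equation}

\emph{Step 2: States.}
We define a finite automaton which reads letters.
Each state $X$ has a \emph{nominal path} $\lambda(X)$ and prescribes the first letter of this path.
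The transition on the letter $y$ is written as $\delta(X,y)$.
The \emph{ordinary} states are the profiles $s\in\mathcal S$, with $\lambda(s)=\play(s)$ and $\delta(s,y)=s|y$.
The other states are as follows.

For a wide entry $\omega$, there are two states $\langle\omega,\inn\rangle$ and $\langle\omega,\out\rangle$, with nominal paths $\omega$ and $o^\infty$.
Both go to $G[\theta\omega]$ if $y=\omega_0$, and to $I$ otherwise.
We call them the \emph{inner} and the \emph{outer start} of $\omega$.

For a narrow entry $\omega$, there are states $\langle\omega,k,\inn\rangle$ and $\langle\omega,k,a\rangle$, where $0\leq k\leq K$ and $a\in M(\omega)$.
Their nominal paths are $\theta^k\omega$ and $o^{K-k}\omega^a$, respectively.
The inner start is $\langle\omega,0,\inn\rangle$, and the outer start is $\langle\omega,0,a(\omega)\rangle$.
The transitions are the following.
\begin{itemize}
\item If $k<K$ and $y$ is wide, the next state is $I$.
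\item If $k<K$ and $y$ is not wide, $k$ increases by one and the last component is kept, with one exception: if $\omega_k$ has the mover $a$ and $y\neq\omega_k$, then $\langle\omega,k,\inn\rangle$ goes to $\langle\omega,k+1,a\rangle$.
\item If $k=K$, the last component is ignored. The next state is $G[\theta\omega^{a'}]$ if $y=\omega^{a'}_0$ for some $a'\in M(\omega)$, and $I$ otherwise.
\end{itemize}
Recalling that $\theta^K\omega=\omega$, we read off three properties.
\begin{itemize}
\item[(A)] If $y$ is the letter prescribed by $X$, then $\lambda(\delta(X,y))=\theta\lambda(X)$.
\item[(B)] The two starts of an entry $\omega$ lead to the same state after any word of length $K+1$, and this state is ordinary.
\item[(C)] If this word is a prefix of $\omega$, that state is $G[\theta^{K+1}\omega]$.
\end{itemize}

We next show that every deviation $y$ of a player $a$ from the letter prescribed by $X$ satisfies
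\begin{equation}
 V_a(\lambda(X))-r_a(y)-\gamma V_a(\lambda(\delta(X,y)))\geq\eta.
 \label{eq:nominal}
\end{equation}
For ordinary states, this follows from the definition of $\eta$.
For $\langle\omega,\inn\rangle$ and $\langle\omega,\out\rangle$, a deviation is different from $\omega_0$ and leads to $I$, so that the left-hand side is a loss in $G[\omega]$ or in $I$.
For a narrow entry, there are four cases.
\begin{enumerate}[(i)]
\item $k<K$ and $o$ is prescribed. Then $y$ leads to the same state as $o$, and the left-hand side is $-r_a(y)$, which is a loss in $I$.
\item $X=\langle\omega,k,\inn\rangle$, $k<K$, and $\omega_k$ has a mover other than $a$. Then $y$ is wide and leads to $I$. The left-hand side is a loss in $G[\theta^k\omega]$.
\item $X=\langle\omega,k,\inn\rangle$, $k<K$, and $\omega_k$ has the mover $a$. Then $y$ is not wide and $r_a(y)\leq0$. Since $\omega^a$ is an entry, the left-hand side is at least
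\[
 V_a(\theta^k\omega)-\gamma^{K-k}V_a(\omega^a)\geq(1-\gamma)V_a(\omega^a).
\]
\item $k=K$. The nominal path is $\omega^{a'}$ for some $a'$. For $a''\neq a'$, the letters $\omega_0^{a'}$ and $\omega_0^{a''}$ differ in two actions. Hence $y$ leads to $I$, and the left-hand side is a loss in $G[\omega^{a'}]$.
\end{enumerate}
This proves Eq. (\ref{eq:nominal}).

\emph{Step 3: Signals.}
Given a history, we refer to its prefix of length $t$ as time $t$.
There is a \emph{match} for an entry $\omega$ at time $t$ if this prefix ends with $\omega_0\cdots\omega_{L-1}$.
The entry is then unique.
A match at time $t$ is a \emph{call} if there is no match, for any entry, at the times $t-p,\dots,t-1$.

We also fix a wide letter $z$ and distinct words $u_s$ $(s\in\mathcal S)$ of a common length.
In the symmetric case, we require $\pi z=z$ and $u_{\pi s}=\pi u_s$, which is possible if the length is large.
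There is a \emph{launch} of $s$ at time $t$ if the prefix ends with $u_so^Lz$.
Calls and launches are named \emph{signals}.
A call and a launch never coincide, because an entry does not contain $o^p$.
Signals are determined by the last $n_1:=L+p+|u_s|$ letters.

We now assign a state $X(w)$ to every history, starting from $I$ at the empty history.
We call $\delta(X(w),y)$ the \emph{provisional state} at $wy$.
The state $X(wy)$ is the provisional state unless there is a signal at $wy$.
At a launch of $s$, it is $s$.
At a call for $\omega$, it is the inner start of $\omega$ if the provisional state is $G[\omega]$, and the outer start otherwise.

We claim that, if there is a call at time $t$, or if the prefix at time $t$ ends with $o^L$, then there is no signal at time $t-j$ for $1\leq j\leq d$.
In the second case, the prefixes in question end with $o^p$, and the claim is clear.
In the first case, a launch at $t-j$ would put $o^p$ into the matched block, which is impossible.
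A match at $t-j$ requires $j>p$, by the definition of a call.
The two matched blocks have period $p$ and overlap in at least $p$ letters, so that their union has period $p$.
Then there is a match at $t-p$, which is a contradiction.
This proves the claim.

If there is no signal at the times $t-d,\dots,t-1$, then the state at time $t-2p$ is ordinary by (B), and ($*$) applies to the provisional state at time $t$.
The claim therefore gives the following.
\begin{itemize}
\item[(D)] Any two signals are more than $d$ rounds apart.
\item[(E)] At a call for $\omega$, the provisional state is $G[\omega]$ or $I$.
\item[(F)] Just before a launch, the state is $I$.
\end{itemize}

\emph{Step 4: Finiteness of memory.}
Let $n:=n_1+d+L+K+1$.
We show that two histories with the same last $n$ letters have the same state.
We align them at their ends, and let $t$ be the time $K+1$ rounds before the end.
From time $t-d-L$ on, they have the same letters and the same signals.
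It is therefore sufficient to find one time in this range at which the states agree.

Suppose that there is a signal in the interval $[t-d-L,t]$.
If it is a launch, the states agree at once.
If it is a call, they agree $K+1$ rounds later, by (B) and (D).

Suppose that there is no signal in this interval.
If both states at time $t$ are $I$, we are done.
Otherwise, let the state of the first history at time $t$ be different from $I$.
Its state at time $t-L-2p$ is ordinary.
By ($*$), the $L+p$ letters before time $t$ form a prefix of some $\psi\in\mathcal P$, and the state at time $t$ is $G[\psi]$.

The second history contains the same $L+p$ letters.
Since a shift of $\psi$ is an entry, it has a match at one of the times $t-p,\dots,t-1$.
Every match which is not a call has another match at most $p$ rounds earlier.
Going back through such matches, we arrive at a call for some entry $\omega$ at a time $t'$, and necessarily $t'<t-d-L$.
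Successive matched blocks overlap in at least $p$ letters, so that the letters between the times $t'-L$ and $t$ have period $p$.
In particular, the letters between $t'$ and $t$ form a prefix of $\omega$, and $\theta^{t-t'}\omega=\psi$.
There is no launch in $(t',t]$, because $o^p$ does not occur in this stretch.
There is no call either, because a match at $\tau\in(t',t]$ is preceded by the match at $t'$ if $\tau\leq t'+p$, and by a match at $\tau-p$ otherwise.
By (C), the state of the second history at time $t$ is also $G[\psi]$.

We now define $F(h)$, for $h\in\Omega^n$, as the letter prescribed by $X(h)$.
We have shown that $F^h(w)$ is the letter prescribed by $X(hw)$.
In the symmetric case, all rules commute with $\pi$, and so $F$ is symmetric.

\emph{Step 5: Strictness.}
By (F), and because $z$ is wide, neither the prescribed letter nor a deviation from it can produce a launch.
By (E), a call either leaves the nominal path of the provisional state unchanged, or replaces $o^\infty$ by a path $o^K\omega$.
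It never alters the next $K$ letters.
Together with (A), this shows that $\play(F^h)$ agrees with $\lambda(X(h))$ in the first $K$ rounds.
Likewise, for a deviation $y$ from $F(h)$, the path $\play(F^{hy})$ agrees with $\lambda(\delta(X(h),y))$ in the first $K$ rounds.
By Eqs. (\ref{eq:K}) and (\ref{eq:nominal}), every loss is at least $\eta-4\gamma^K\bar V>0$.
Thus $F$ is a mutual reinforcement learning equilibrium by Proposition \ref{prop:strict}.

\emph{Step 6: Initial conditions.}
For $s\in\mathcal S$, we take any $h\in\Omega^n$ which ends with $u_so^Lz$.
Then $X(h)=s$.
Since $d\geq m$, (D) gives $F^h(w)=s(w)$ for $|w|\leq m$.
By Step 5, $\play(F^h)$ can differ from $\play(s)$ only through a call at which the nominal path is $o^\infty$.
This requires that $\play(s)$ ends with $o^\infty$, and then it consists of $o$ from round $p$ on.
But then every block of $L$ letters in $o^Lz\,\play(s)$ contains $o^p$, and no call occurs.
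Hence $\play(F^h)=\play(s)$.
\end{proof}

In order to treat paths which are not eventually periodic, we define the \emph{margin} of a path by
\begin{equation}
 \mu(\omega):=\inf\left\{V_a(\theta^t\omega)-r_a(y)\right\},
\end{equation}
where the infimum is over all $t$, all $a$, and all deviations $y$ of player $a$ from $\omega_t$.
The profile $G[\omega]$ is an SPE iff $\mu(\omega)\geq0$, and is uniformly strict iff $\mu(\omega)>0$.
The next proposition uses the familiar argument of closing a path into a loop, in the spirit of Ref. \cite{KalSta1988}.

\begin{proposition}
\label{prop:periodic}
If $\mu(\omega)>0$, then for every $m$ there is an eventually periodic path $\omega'$ with $\mu(\omega')>0$ which agrees with $\omega$ in the first $m$ rounds.
\end{proposition}

\begin{proof}
We choose $j\geq1$ with $2\gamma^j\bar V<\mu(\omega)$.
There are $t_2>t_1\geq m$ such that $\theta^{t_1}\omega$ and $\theta^{t_2}\omega$ agree in the first $j$ rounds.
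Let
\[
 \omega':=\omega_0\cdots\omega_{t_1-1}\left(\omega_{t_1}\cdots\omega_{t_2-1}\right)^\infty .
\]
This path agrees with $\omega$ in the first $t_2+j$ rounds.
Every shift of $\omega'$ equals $\theta^t\omega'$ for some $t<t_2$, and so agrees with $\theta^t\omega$ in the first $j$ rounds.
Therefore $\mu(\omega')\geq\mu(\omega)-2\gamma^j\bar V>0$.
\end{proof}

Combining this proposition with Theorem \ref{th:conversion}, we obtain the following corollary.

\begin{corollary}
\label{cor:path}
Let $\mu(\omega)>0$.
For every $m$, some mutual reinforcement learning equilibrium has a play which agrees with $\omega$ in the first $m$ rounds.
If $\omega$ is eventually periodic, the play can be $\omega$ itself.
\end{corollary}

\section{Symmetric equilibrium at a fixed discounting factor}
\label{sec:fixed}
We return to the prisoners' dilemma game, where $o=(D,D)$.
We subtract $P$ from all payoffs and write
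\begin{equation}
 b:=T-P,\qquad g:=T-R,\qquad l:=P-S,\qquad c:=\min\{g,l\}.
\end{equation}
The payoffs in Eq. (\ref{eq:payoff}) become $(b-g,-l,b,0)$.
A player obtains at least $0$ by always defecting, and so all continuation values in an SPE are non-negative.
Hence, if all losses in an SPE are at least $\eta\geq0$, the play of each continuation has margin at least $\eta$.
In particular, the SPE plays are exactly the paths with non-negative margin \cite{Abr1988}.

It is known that equilibrium paths persist when $\gamma$ increases, as long as the punishments do not become milder \cite{Ber2017}.
We need a strict version of this fact.

\begin{proposition}
\label{prop:monotone}
If $\omega$ is an SPE play for $\gamma$, then $\omega$ has positive margin for every $\gamma'\in(\gamma,1)$.
\end{proposition}

\begin{proof}
Let $w_t$ and $w'_t$ be the values $V_a(\theta^t\omega)$ for $\gamma$ and $\gamma'$, respectively.
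We have $w_t\geq0$ and
\[
 w_t'-w_t=(\gamma'-\gamma)w_{t+1}+\gamma'\left(w'_{t+1}-w_{t+1}\right).
\]
Iteration gives $w'_t-w_t\geq(\gamma'-\gamma)w_{t+1}\geq0$.
Let $y$ be a deviation of player $a$ from $\omega_t$, and put $e:=r_a(y)-r_a(\omega_t)$.
Then $|e|\geq c$.
If $e<0$, we have $w'_t-r_a(y)=-e+\gamma'w'_{t+1}\geq c$.
If $e>0$, the inequality $w_t\geq r_a(y)$ gives $w_{t+1}\geq e/\gamma\geq c$, and so $w'_t-r_a(y)\geq(\gamma'-\gamma)c$.
\end{proof}

For a word $u$, let $\gamma(u)$ be the infimum of the discounting factors for which $u$ is a prefix of an SPE play, with $\inf\emptyset:=1$.
We define
\begin{equation}
 \Gamma_m:=\left\{\gamma(u)\mid u\in\Omega^m\right\},\qquad\Gamma:=\bigcup_{m\geq1}\Gamma_m .
\end{equation}
The set $\Gamma_m$ has at most $4^m$ elements, and $\Gamma$ is countable.
We can now answer the question raised in Section \ref{sec:introduction}.

\begin{theorem}
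\label{th:main}
For every prisoners' dilemma game, every $\gamma\in(0,1)$ and every $m\geq1$, there is one symmetric mutual reinforcement learning equilibrium $F$ with the following properties.
\begin{enumerate}[(a)]
\item For every uniformly strict SPE $s$, there is $h$ such that $F^h(w)=s(w)$ for all histories $w$ shorter than $m$.
\item If $\gamma\notin\Gamma$, the same holds for every strict SPE $s$.
\item If $\gamma\notin\Gamma_m$, a word of length $m$ is a prefix of an SPE play iff it is a prefix of $\play(F^h)$ for some $h$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $u$ be a prefix of an SPE play for $\gamma$, and suppose that $\gamma\neq\gamma(u)$.
Then $\gamma>\gamma(u)$, and so $u$ is a prefix of an SPE play for some smaller discounting factor.
By Propositions \ref{prop:monotone} and \ref{prop:periodic}, $u$ is a prefix of an eventually periodic path $\omega^{(u)}$ which has positive margin for $\gamma$.

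Let $s$ be a profile covered by (a) or (b).
The play of every continuation of $s$ can be approximated, over arbitrarily many rounds, by eventually periodic paths with positive margin.
This follows from Proposition \ref{prop:periodic} in case (a), and from the preceding paragraph in case (b).
For every history $w$ of length $m$, we replace $s|w$ by the trigger profile of such an approximation of $\play(s|w)$.
There are finitely many losses at histories shorter than $m$.
They are positive in $s$, and depend continuously on the continuation values after $m$ rounds.
If the approximations are close enough, we thus obtain an eventually trigger strict SPE which agrees with $s$ at all histories shorter than $m$.

Only finitely many restrictions to these histories exist.
We form $\mathcal S$ by taking one such profile for each restriction which occurs.
If $\gamma\notin\Gamma_m$, we also include $G[\omega^{(u)}]$ for all prefixes $u$ of length $m$ of SPE plays.
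Theorem \ref{th:conversion} then gives $F$.
The remaining implication in (c) holds because every $F^h$ is an SPE.
\end{proof}

The paths with non-negative margin form a compact set, and so the set of SPE payoffs is closed.
Part (c) therefore implies the following corollary.

\begin{corollary}
\label{cor:payoff}
For $\gamma\notin\Gamma$, the set of pure SPE payoff pairs is the closure of the set of payoff pairs of symmetric mutual reinforcement learning equilibria, taken over all lengths of memory and all initial conditions.
\end{corollary}

We remark that these proofs use only two properties of the stage game: a strict Nash equilibrium gives each player his pure minmax payoff, and no deviation leaves the stage payoff of the deviator unchanged.
Apart from symmetry, Theorem \ref{th:main} and Corollary \ref{cor:payoff} hold in every finite game with these properties, with $|\Gamma_m|\leq|\Omega|^m$.

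Next, we determine when there is an equilibrium other than All-$D$, the table which always prescribes $(D,D)$.

\begin{theorem}
\label{th:threshold}
A mutual reinforcement learning equilibrium other than All-$D$ exists, for some length of memory, iff
\begin{equation}
 \gamma>\frac{\min\{T-R,P-S\}}{T-P}.
 \label{eq:threshold}
\end{equation}
In this case, a symmetric one exists.
\end{theorem}

\begin{proof}
The path $(C,C)^\infty$ has positive margin if $\gamma b>g$, and the path $\left((C,D)(D,C)\right)^\infty$ has positive margin if $\gamma b>l$.
Existence follows from Theorem \ref{th:conversion}.

Conversely, let $F$ be an equilibrium other than All-$D$.
Let $U_a(h)$ be the sum of $\gamma^t$ over the rounds $t$ in which player $a$ cooperates in $\play(F^h)$.
We may assume that $U^*:=\max_{a,h}U_a(h)>0$ is attained by player $1$ at $h$.
Then $F_1(h)=C$, since otherwise $U_1(h)\leq\gamma U^*$.
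Let $\chi=1$ if $F_2(h)=C$, and $\chi=0$ otherwise.
By deviating at $h$, player $1$ obtains at least $b\chi$.
Therefore
\[
 b\chi<V_1(h)\leq bU_2(h)-cU_1(h)\leq b\chi+(\gamma b-c)U^*,
\]
which gives $\gamma b>c$.
\end{proof}

At $\gamma=c/b$, one of the two paths in this proof has margin zero and is still an SPE play.
Thus the exceptional discounting factors cannot be removed from Theorem \ref{th:main}(c) or Corollary \ref{cor:payoff}.

\section{Examples below the threshold of Grim}
\label{sec:example}
For $\gamma>g/b$, the memory-one Grim strategy forms a symmetric equilibrium \cite{UsuUed2021}.
If $l<g$, that is, if $T+S>R+P$, Eq. (\ref{eq:threshold}) also allows the range
\begin{equation}
 \frac{l}{b}<\gamma\leq\frac{g}{b}.
 \label{eq:range}
\end{equation}
In this section, we study how much memory is needed there.
We write $A:=(C,D)$ and $B:=(D,C)$, and call $(C,C)$ and $o=(D,D)$ \emph{diagonal}.
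We define
\begin{equation}
 v_k:=V_1\left(A^k(BA)^\infty\right)=\gamma^kv_0-l\,\frac{1-\gamma^k}{1-\gamma},\qquad v_0=\frac{b-\gamma l}{1-\gamma^2}.
\end{equation}
These numbers satisfy $v_{k+1}=-l+\gamma v_k<v_k$ and $v_0=b+\gamma v_1$.
Moreover, $v_1>0$ iff $\gamma>l/b$.

\subsection{Turn-taking strategy with an entry fee}
For $n\geq2$, we define a symmetric memory-$n$ table $TT_n$ as follows.
\begin{itemize}
\item If the last letter is diagonal, it prescribes $o$.
\item If the history ends with $xA^j$, where $x$ is diagonal and $1\leq j\leq n-1$, it prescribes $A$.
\item After every other history ending with $A$, it prescribes $B$.
\item The same rules hold with $A$ and $B$ exchanged.
\end{itemize}
In words, a player can start the alternation by cooperating alone $n$ times.

\begin{theorem}
\label{th:TT}
The table $TT_n$ is a symmetric mutual reinforcement learning equilibrium iff $v_n<0<v_{n-1}$.
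\end{theorem}

\begin{proof}
Where $o$ is prescribed, both values are $0$, and a deviation yields $v_n$.
Where $A$ is prescribed, the play is $A^k(BA)^\infty$ with $1\leq k\leq n-1$, and every such $k$ occurs.
Player $1$ then obtains $v_k$, while a deviation yields $0$.
The corresponding losses are all positive iff $v_n<0<v_{n-1}$.
Under this condition all values are non-negative.
Hence, where $A$ is prescribed, player $2$ obtains at least $b$, while a deviation yields $b-g$.
The case of $B$ follows by symmetry.
\end{proof}

In the matrix representation of Ref. \cite{Ued2023}, rows and columns correspond to the last and the second last letter, in the order $(C,C),(C,D),(D,C),(D,D)$.
The probability of cooperation of player $1$ in $TT_2$ is then
\begin{equation}
 \left(\begin{array}{cccc}
 0&0&0&0\\
 1&0&0&1\\
 0&1&1&0\\
 0&0&0&0
 \end{array}\right).
\end{equation}
For $(R,S,T,P)=(3,0,5,1)$, this strategy forms an equilibrium iff $1/4<\gamma<(1+\sqrt{21})/10\simeq0.558$, whereas Grim needs $\gamma>1/2$.
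In this example, one more round of memory halves the necessary discounting factor, and by Theorem \ref{th:threshold} no further memory lowers it.

\subsection{Length of memory in symmetric equilibrium}
The strategies $TT_n$ have almost the shortest possible memory.
We define
\begin{equation}
 n_0:=\min\left\{n\ \middle|\ l\left(\gamma^{-1}+\cdots+\gamma^{-n}\right)>b\right\}.
 \label{eq:n0}
\end{equation}

\begin{theorem}
\label{th:memory}
In the range (\ref{eq:range}), every symmetric mutual reinforcement learning equilibrium other than All-$D$ has memory at least $n_0$.
If $v_{n_0}\neq0$, then $TT_{n_0}$ or $TT_{n_0+1}$ is such an equilibrium.
\end{theorem}

\begin{proof}
Let $F$ be such an equilibrium with memory $n$.
If $F(h)=(C,C)$, strictness gives $V_a(h)>b$ for both players.
This contradicts $V_1(h)+V_2(h)\leq2(b-g)/(1-\gamma)\leq2b$.
Thus $(C,C)$ is never prescribed, and symmetry gives $F(o^n)=o$.

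We call $h$ \emph{dead} if $\play(F^h)=o^\infty$, and \emph{live} otherwise.
If $F(h)=A$, then $V_1(h)>0$, so that $B$ is played later, and vice versa.
Hence the play from a live history contains both $A$ and $B$ infinitely often, and its first $n$ letters form a live history without $(C,C)$.
We append these letters one by one to the dead history $o^n$.
In this way we find a dead $h$ and a letter $y\neq(C,C)$ such that $hy$ is live.
Clearly $y\neq o$, and by symmetry we may assume $y=A$.

Let $w\in\{A,o\}^j$ be the part of the path $A\,\play(F^{hA})$ before its first $B$, so that $F(hw)=B$.
If $j>n$, we replace $h$ by $o^n$, and $w$ by its last $n$ letters.
We then replace $w$ by its shortest prefix with $F(hw)=B$, and again write $j$ for its length.
Now $h$ is dead and $j\leq n$.
Player $2$ defects after every proper prefix of $w$, and so player $1$ can produce $w$ alone.
Since $hw$ is live, $w\neq o^j$, and producing $w$ is strictly worse for player $1$ than following $F$.
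Because $V_1(hw)\geq b$, we obtain
\[
 0=V_1(h)>-l\,\frac{1-\gamma^j}{1-\gamma}+\gamma^jb .
\]
Therefore $n\geq j\geq n_0$.

We turn to the second statement.
Since $\gamma b>l$, we have $n_0\geq2$ and $v_0>b$, and the minimality of $n_0$ gives $v_{n_0-1}>0$.
The condition $2R>T+S$ reads $2g<b+l$.
Together with $\gamma b\leq g$, it gives $\gamma b-l<(1-\gamma)b$, and so $v_1=(\gamma b-l)/(1-\gamma^2)<b$.
Hence
\[
 v_{n_0+1}=\gamma^{n_0}v_1-l\,\frac{1-\gamma^{n_0}}{1-\gamma}<0 .
\]
Theorem \ref{th:TT} applies with $n=n_0$ if $v_{n_0}<0$, and with $n=n_0+1$ if $v_{n_0}>0$.
\end{proof}

The number $n_0$ is non-decreasing in $\gamma$, although memory one is sufficient as soon as $\gamma$ exceeds $g/b$.
For fixed $b$ and $\gamma$, it diverges like $\log(1/l)/\log(1/\gamma)$ as $l\to0$.
Thus no fixed length of memory gives symmetric equilibria other than All-$D$ in the whole region (\ref{eq:threshold}).

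\subsection{Asymmetric turn-taking strategy}
This divergence is caused by symmetry, as the following proposition shows.

\begin{proposition}
\label{prop:asym}
In the range (\ref{eq:range}), if $l<\gamma(1-\gamma)b$, there is a memory-three mutual reinforcement learning equilibrium other than All-$D$.
\end{proposition}

\begin{proof}
We call a history a \emph{pause} if it ends with $(C,C)$, $Ao$ or $Bo$.
Let $F$ prescribe $o$ at a pause, $B$ at $wA$ when $w$ is not a pause, and $A$ at all other histories.
This is a memory-three table.
The value pairs are $(v_1,v_0)$, $(v_0,v_1)$ and $\gamma(v_1,v_0)$ where $A$, $B$ and $o$ are prescribed, respectively.

At a pause, a deviation costs $l$ and does not change the subsequent play.
Where $A$ is prescribed, a deviation gives player $1$ at most $\gamma v_1<v_1$, and gives player $2$ the value $b-g+\gamma^2v_0=v_0-g+\gamma l<v_0$.
Where $B$ is prescribed, a deviation gives player $1$ the value $b-g+\gamma^2v_1<v_0$, and gives player $2$ the value $\gamma^2v_0$.
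The last value is smaller than $v_1=\gamma v_0-l$, because $l<\gamma(1-\gamma)b<\gamma(1-\gamma)v_0$.
\end{proof}

\section{Failure in the harmony game}
\label{sec:harmony}
One may wonder whether Theorem \ref{th:conversion} extends from trigger profiles to all strict SPEs with finitely many states.
It does not, even approximately and even for symmetric games with two actions.
We consider the harmony game, given by Eq. (\ref{eq:payoff}) with $R>T>P$ and $R>S>P$.
Its strict Nash equilibrium $(C,C)$ is not a punishment.
Komatsu classified its symmetric memory-one equilibria, and showed in particular that Win-Stay Lose-Shift forms one for $\gamma>(S-P)/(R-P)$ \cite{Kom2026}.

\begin{theorem}
\label{th:harmony}
In the harmony game, the following statements hold.
\begin{enumerate}[(a)]
\item If $\gamma\leq(S-P)/(R-P)$, then All-$C$ is the only mutual reinforcement learning equilibrium, symmetric or not, for every length of memory.
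\item If $\gamma>(R-T)/(R-S)$, there is a uniformly strict SPE with two states whose play is $(D,C)^\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $F$ be an equilibrium with memory $n$, and put $x:=(C,C)$.
All values lie between $S/(1-\gamma)$, which is guaranteed by always cooperating, and $R/(1-\gamma)$.
If $(D,D)$ were prescribed somewhere, strictness would give $P+\gamma R/(1-\gamma)>S/(1-\gamma)$, contrary to the assumption.
Hence, whenever $F(h)\neq x$, the letter $x$ is a deviation of some player $a$, and
\begin{equation}
 V_a(h)>R+\gamma V_a(hx).
 \label{eq:harmony}
\end{equation}
For $h=x^n$, this would give $V_a(h)>R/(1-\gamma)$.
Therefore the play from $x^n$ is $x^\infty$.
If the play from $hx$ is $x^\infty$, Eq. (\ref{eq:harmony}) is again impossible, and so the play from $h$ is also $x^\infty$.
Applying this $n$ times, starting from $hx^n$, we find $F(h)=x$ for every $h$.

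(b) Let one player defect and the other cooperate, starting with $(D,C)$.
The roles are exchanged after each $(C,C)$, and are kept otherwise.
A deviation of the cooperator has the loss $S-P>0$.
A deviation of the defector has the loss
\[
 \frac{T}{1-\gamma}-R-\frac{\gamma S}{1-\gamma}=\frac{\gamma(R-S)-(R-T)}{1-\gamma}>0 .
\]
\end{proof}

For example, if $(R,S,T,P)=(16,12,15,0)$, both statements apply for all $1/4<\gamma\leq3/4$.
On this whole interval, a play sustained strictly by two states cannot be reproduced by any mutual reinforcement learning equilibrium, even for one round.
Part (a) also shows that longer memory never lowers the threshold found in Ref. \cite{Kom2026}.

\section{Conclusion}
\label{sec:conclusion}
We studied which outcomes are compatible with mutual reinforcement learning equilibrium when the discounting factor is fixed.
We first converted trigger strategies into strict time-independent finite-memory equilibria in any finite game with a strict Nash equilibrium (Theorem \ref{th:conversion}).
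For the prisoners' dilemma game, we deduced that one symmetric equilibrium can approximate all pure subgame perfect plays, outside a countable set of discounting factors (Theorem \ref{th:main}), and we found the threshold for equilibria other than All-$D$ (Theorem \ref{th:threshold}).
We then gave explicit turn-taking equilibria and showed that their memory is almost minimal among symmetric equilibria below the threshold of Grim (Theorems \ref{th:TT} and \ref{th:memory}).
The harmony game shows that finite memory can be a real restriction when the punishment is not reversion to a Nash equilibrium (Theorem \ref{th:harmony}).

Some problems remain.
We do not know whether the assumption $\gamma\notin\Gamma$ is needed in Theorem \ref{th:main}(b).
It would also be desirable to characterize the stage games in which finite memory rules out no outcome.
Finally, our results concern the fixed points of learning, and do not say how often learning reaches them.

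\appendix
\section{Proof of Proposition \ref{prop:strict}}
\label{app:strict}
For $y=(\sigma,F_{-a}(h))$, we put $Q_a(\sigma,h):=r_a(y)+\gamma V_a(hy)$.
Then $Q_a(F_a(h),h)=V_a(h)$, and the losses are the differences $Q_a(F_a(h),h)-Q_a(\sigma,h)$ with $\sigma\neq F_a(h)$.

If all losses are positive, then $\max_\sigma Q_a(\sigma,h)=V_a(h)$, so that $Q_a$ solves Eq. (\ref{eq:BOE}).
By uniqueness $Q^*_a=Q_a$, and $F_a(h)$ is its unique maximizer.

Conversely, let $F$ be a mutual reinforcement learning equilibrium.
Then $W(h):=\max_\sigma Q^*_a(\sigma,h)$ satisfies $W(h)=r_a(F(h))+\gamma W(hF(h))$, and iteration gives $W=V_a$.
Hence $Q_a^*=Q_a$, and all losses are positive.
Since there are finitely many of them, their infimum is also positive.

\end{document}
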